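# Kardar–Parisi–Zhang Scaling of the Sojourn Time Variance in Overloaded Finite Capacity Processor Shared Queues with Constant Service Times

Claude

*Autonomous unpublished manuscript*

---

We consider an overloaded processor-shared queue with room for $K$ customers besides a tagged one. The tagged customer is admitted in equilibrium and needs $x$ units of service, and every other customer needs exactly one unit. The arrival rate is a constant $\rho>1$, or a Lipschitz function of the relative occupancy that stays above $1$ and equals $\rho$ at full occupancy. For $K\to\infty$ we prove that the variance of the sojourn time has order $x^{4/3}/K$ when $K^\delta\le x\le K^{3/2}$, for any fixed $\delta>0$. When $x/K^{3/2}\to\infty$ it is asymptotic to
$$\frac{\sqrt\pi\,\rho}{2(\rho-1)^3}\,\frac{x}{\sqrt K}.$$
With exponential service times the variance is only $O(x/K)$. The exponents are those of Kardar–Parisi–Zhang growth on a circle. We also obtain an exact formula for the asymptotic variance of the carried traffic in Erlang's loss system with constant holding times.

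---

## 1 Introduction

Processor sharing (PS) is a standard model for a resource divided equally among its users, such as a link carrying elastic traffic. When demand exceeds the service rate, the number of users must be capped and further arrivals rejected. The cap is meant to give each admitted customer a predictable sojourn time. It is therefore natural to ask how much the sojourn time $\mathcal V(x)$ of a customer of size $x$ fluctuates.

The mean of $\mathcal V(x)$ depends on the service times of the other customers only through their mean [1]. The variance is more sensitive. In the stable $M/G/1$-PS queue without a cap, it grows like $x$ times a constant proportional to the second moment of the service time [2]. Constant service times are then the most favorable ones.

With a cap, the detailed asymptotic theory concerns exponential service times. Knessl studied the conditional moments [3] and the sojourn time distribution [4] for large capacity $K$. Zhen and Knessl obtained an exact transform [5], and in [6] they analyzed the spectrum by singular perturbation methods. For $\rho>1$ they found one decay rate close to $1/K$, with the next ones near $(\sqrt\rho-1)^2$. The occupancy thus averages out quickly, and $\operatorname{Var}\mathcal V(x)=O(x/K)$.

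We show that this picture fails when the other customers have constant service times. The variance then exceeds $x/K$ by a factor of order $\min(x^{1/3},\sqrt K)$, for $x\ge K^\delta$. In overload, removing all variability from the service times makes the sojourn time of a long job more variable.

The mechanism is as follows. In a nearly full queue each departure is soon followed by an admission. The pattern of remaining service times is therefore copied from one generation of customers to the next, with small delays that interact. It evolves like a growing interface on a circle of $K$ sites, and $\mathcal V(x)$ measures the average height of that interface. Liu and Whitt [7] described related nearly periodic behavior, at fluid scale, in many-server queues.

Our exponents are familiar from the Kardar–Parisi–Zhang (KPZ) class. For asymmetric exclusion on the line, the exponent $4/3$ was predicted in [8] and established in [9, 10]. On a ring, Derrida, Evans and Mukamel [11] computed the diffusion constant of the totally asymmetric process, which contains the same factor $\sqrt\pi/2$. Schmid and Sly [12] found the order of its mixing time. Dunlap, Gu and Komorowski [13] determined the order of the diffusion constant for the KPZ equation on a torus. We know of no earlier result of this kind for a PS queue.

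The proof has two parts. We first treat Erlang's loss system, which has a min–max description. Here we use a martingale like that of [13], and we compare stationary systems in the manner of [14, 15]. We then pass to the PS queue. In the natural clock its admission rate increases with the occupancy and then drops to zero, so the usual order-preserving couplings are unavailable. Our comparison is in the spirit of the sector and $H_{-1}$ estimates of [16, 17, 9], but it is sharp enough to preserve the leading constant.

Section 2 defines the model and Section 3 states the results. The proofs are in Section 4, and Section 5 contains a numerical check.

## 2 Statement of the problem

A server of unit speed is shared equally by at most $K+1$ customers. The tagged customer needs $x$ units of service and all others need one unit. When $n+1$ customers are present, $0\le n<K$, new ones arrive at rate $a_n$. We assume that, for constants $\rho\ge\rho_0>1$ and $C_0$ not depending on $K$,
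$$a_n\ge\rho_0,\qquad |a_n-\rho|\le C_0\frac{K-n}{K}.\tag{A}$$
The basic example is $a_n=\rho$. Condition (A) also allows balking and finite populations, as long as the arrival rate stays above the service rate.

The tagged customer finds the equilibrium state seen by admitted customers [1]. There are $n$ others with probability proportional to $a_0\cdots a_{n-1}$, and their remaining service times are independent and uniform on $(0,1)$.

We use the service $u$ attained by the tagged customer as the time variable. Let $Y_u$ be the set of remaining service times of the others, and $N_u=|Y_u|$. The points of $Y_u$ decrease at unit speed and vanish at $0$. A point is added at $1$ with rate $\lambda_{N_u}$, where $\lambda_n=(n+1)a_n$ for $n<K$ and $\lambda_K=0$. Then
$$\mathcal V(x)=x+\int_0^xN_u\,du.\tag{1}$$
The initial law $\pi$ consists of $n$ independent uniform points with probability
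$$\pi_n=\pi_0\,\lambda_0\cdots\lambda_{n-1}/n!.\tag{2}$$
We write $\bar N=\sum n\pi_n$.

If the other customers had exponential service times of mean one, $N$ would be a birth–death process with the same $\pi_n$. The standard variance bound for such a reversible process gives
$$\operatorname{Var}\mathcal V(x)\le 2x\sum_{n<K}\frac1{\pi_n\lambda_n}\Big(\sum_{i\le n}\pi_i(i-\bar N)\Big)^2=O(x/K).\tag{3}$$

The *loss system with $k$ servers* has Poisson arrivals of rate $\lambda$ and unit holding times. It is the process $Y$ with $\lambda_n=\lambda$ for $n<k$ and $\lambda_k=0$, and we denote its law (2) by $\pi^k$. For the stationary system let $A_k(s,u]$ be the number of admissions in $(s,u]$, and set
$$\theta_k=EA_k(0,1],\qquad v_k(u)=\operatorname{Var}A_k(0,u],\qquad S_k(x)=\operatorname{Var}\int_0^xN_u\,du .$$
Unless stated otherwise $\lambda=\rho K$. By (A),
$$|\lambda_n-\lambda|\le C(K-n),\qquad n<K.\tag{4}$$

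## 3 Summary of results

### 3.1 The case $x\le K^{3/2}$

**Theorem 1.** *Assume (A) and fix $\delta>0$. There are $c,C>0$ such that, for all large $K$ and $K^\delta\le x\le K^{3/2}$,*
$$c\,\frac{x^{4/3}}K\le\operatorname{Var}\mathcal V(x)\le C\,\frac{x^{4/3}}K .$$

### 3.2 The case $x\ge K^{3/2}$

**Theorem 2.** *Assume (A). For all large $K$ and $x\ge K^{3/2}$, the variance of $\mathcal V(x)$ lies between two positive constant multiples of $x/\sqrt K$. If $K\to\infty$ and $x/K^{3/2}\to\infty$, then*
$$\operatorname{Var}\mathcal V(x)\sim\frac{\sqrt\pi\,\rho}{2(\rho-1)^3}\,\frac{x}{\sqrt K}.$$
*If moreover $x\ge K^4$, the standardized sojourn time converges in law to the standard normal distribution.*

There is no upper restriction on $x$, and the constant depends on the arrival rates only through $\rho$. We do not expect the threshold $K^4$ to be optimal. We do not determine the constant in Theorem 1, or the limit law when $x$ has order $K^{3/2}$.

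### 3.3 The loss system

Put
$$e_k=\sum_{n\le k}\frac{\lambda^n}{n!},\qquad \alpha_m=\sum_{n\le m}(m+1-n)\frac{(2\lambda)^n}{n!}.$$
Erlang's formula gives $\theta_k=\lambda e_{k-1}/e_k$. The next result is its counterpart for the variance.

**Theorem 3.** *For every $k\ge1$ and $\lambda>0$,*
$$\sigma_k^2:=\lim_{u\to\infty}\frac{v_k(u)}u=\frac{\lambda\,(e_{k-1}\alpha_{2k}-e_k\alpha_{2k-1})}{e_k^3}.\tag{5}$$
*If $\lambda=\rho k$, then uniformly for $\rho$ in compact subsets of $(1,\infty)$,*
$$\sigma_k^2=\frac{\sqrt\pi\,\rho}{2(\rho-1)^3\sqrt k}\,\big(1+O(1/k)\big).\tag{6}$$

### 3.4 Comparison of the two models

**Theorem 4.** *Assume (A) and let $\lambda=\rho K$. For all large $K$ and all $x\ge1$,*
$$\Big|\sqrt{\operatorname{Var}\mathcal V(x)}-\sqrt{S_K(x)}\Big|\le C(\log K)^6\sqrt{x/K}.$$

## 4 Derivations

### 4.1 Preliminaries

The constants $c,C$ depend only on those in (A), $K$ is large, and $\|\cdot\|$ is the $L^2$ norm. A quantity is *negligible* if it is $O(K^{-b})$ for every $b$. We put $L=\lceil\log^2K\rceil$ and $\delta_0=\frac12\min(\rho-1,1)$. Estimates for loss systems are uniform in $|k-K|\le\delta_0K+1$.

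The state $y$ with an added point $z\in[0,1]$ is written $y\oplus z$, and
$$\nabla_zF(y)=F(y\oplus z)-F(y).$$
The mean of $F$ over $n$ independent uniform points is $\langle F\rangle_n$.

**Lemma 1.** *For any positive rates below the capacity, the law (2) is stationary. The stationary process is invariant under reversing time and replacing each point $z$ by $1-z$. For a loss system the invariance includes the lost arrivals.*

*Proof.* Describe a path on $[0,T]$ by its admission times in $(-1,T]$. Their density is
$$\pi_0\prod_i\lambda_i^{m_i}\exp\Big(-\int_0^T\lambda_{N_u}du\Big),$$
where $m_i$ is the number of components of $\{u\in[0,T]:N_u>i\}$. This is invariant under the reflection, which also shows that $Y_T$ has law (2). Given the path, lost arrivals form a Poisson process on $\{u:N_u=k\}$. ∎

Since $\lambda_n\pi_n=(n+1)\pi_{n+1}$, admissions occur at rate $\bar N$. An admitted customer finds the law $\tilde\pi$ with weights $\tilde\pi_n=\lambda_n\pi_n/\bar N$. While that customer is present, the others follow the process $\tilde Y$ with rates $\lambda_{n+1}$, whose stationary law is $\tilde\pi$. For the loss system with $k+1$ servers, $\tilde\pi=\pi^k$.

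In both models $\pi_n/\pi_{n+1}\le1-c$, and departures that leave $n$ customers occur at rate $\lambda_n\pi_n$. So the probability that at least $L$ places are free at some time in a given unit interval is negligible. We also have
$$\operatorname{Var}_\pi F\le CK\,E_{\tilde\pi}\int_0^1(\nabla_zF)^2dz.\tag{7}$$
For the variance given $N$, this is the Efron–Stein inequality. For the variance of $\langle F\rangle_N$, apply Young's convolution inequality to
$$\sqrt{\pi_n}\,\big|\langle F\rangle_n-\langle F\rangle_{\rm full}\big|\le\sum_{i\ge n}(1-c)^{(i+1-n)/2}\sqrt{\pi_{i+1}}\,\big|\langle F\rangle_{i+1}-\langle F\rangle_i\big| ,$$
and use $\pi_{i+1}\le\bar N\tilde\pi_i$.

**Covers.** We drive all stationary loss systems by one Poisson process on the line. This is possible because a gap longer than $1$ empties them all.

A *cover* of $(s,u]$ is a family of disjoint intervals $(t,t+1]$ contained in it. Its *$k$-cost* is $k$ times the number of intervals, plus the number of arrivals in $(s,u]$ outside them. Each interval contains at most $k$ admissions, so $A_k(s,u]$ is at most the $k$-cost of any cover.

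The *greedy cover from $u$* is defined as follows. Put $t_0=u$, let $t_{m+1}+1$ be the last lost arrival not later than $t_m$, and take the intervals $(t_m,t_m+1]$, $m\ge1$. Each contains exactly $k$ admissions, and all arrivals outside them are admitted. Hence the cost of this cover on $(s,u]$ equals $A_k(s,u]$ whenever $s$ is not interior to one of its intervals.

For a finite set $\Pi$ of arrivals, let $\mathcal A(\Pi)$ be the number admitted by an initially empty system. The same construction shows that $\mathcal A(\Pi)$ is the largest size of a subset of $\Pi$ with at most $k$ points in each interval $(t,t+1]$. This is a special case of Greene–Kleitman duality [18]. Consequently $\mathcal A$ is invariant under reflection, and one extra arrival increases it by $0$ or $1$.

A given interval of length $L/K$ contains a lost arrival, outside a negligible event. Indeed, if it does not, its Poisson($\rho L$) arrivals are all absorbed by the initially free places and the departures. The former have geometric tails, and the latter are dominated by a Binomial$(k,L/K)$ variable. Chernoff's bound gives probability at most $e^{-cL}$.

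**The value function.** For the loss system let
$$f^t(y)=E_y\int_0^t(N_u-\theta_k)\,du,\qquad p^t=\nabla_1f^t,$$
with $p^t=0$ on full states. If $A(v)$ counts admissions in $(-1,v]$, then
$$\int_0^tN_u\,du=\int_{t-1}^tA(v)\,dv-\int_{-1}^0A(v)\,dv.\tag{8}$$
An extra customer raises each $A(v)$ by $0$ or $1$. Thus $|\nabla_zf^t|\le1$ and $0\le p^t\le1$.

Moving an initial point by $\epsilon$ changes the admission rate only during a time $\epsilon$, so $f$ is Lipschitz for fixed $k$ and $\lambda$. Let $\mathcal R=\sum_i\partial/\partial y_i$. Conditioning on the first admission gives, along each trajectory of the points,
$$\partial_tf^t=-\mathcal Rf^t+\lambda p^t+|y|-\theta_k,\qquad \nabla_0f^t=0.\tag{9}$$
The associated martingale has jumps $p$, so
$$S_k(t)=\operatorname{Var}f^t+\lambda\int_0^tE(p^s)^2ds.\tag{10}$$

### 4.2 The loss system over long times

We prove Theorem 3, writing $\theta=\theta_k$. For point sets $y,B\subset(0,1]$, let $y(I)$ and $B(I)$ count the points in $I$, and put
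$$\ell(y,B)=\max_{0\le s\le1}\big(y(s,1]+B(0,s]-k\big)^+ .$$

Split a finite arrival set at time $u$ into an earlier part $\Pi_1$ and a later part $\Pi_2$. Run the system forward on $\Pi_1$, obtaining the state $y$ at time $u$. Run it backward on $\Pi_2$, and let $u+B$ be its admissions in $(u,u+1)$. Then
$$\mathcal A(\Pi_1\cup\Pi_2)=\mathcal A(\Pi_1)+\mathcal A(\Pi_2)-\ell(y,B).\tag{11}$$
To see this, delete the arrivals lost in the forward run, and then those lost in the backward run. Neither deletion changes the left side. A forward run on what remains can lose arrivals only in $(u,u+1]$. The number it loses is the largest excess of the offered occupancy over $k$, which is $\ell(y,B)$.

Apply (11) to the set formed by the initial customers, the Poisson arrivals in $(0,T]$, and an independent set $T+B$ with $B\sim\pi^k$. The backward system is then stationary and independent of the history up to time $u$. Conditioning on that history shows that
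$$A_k(0,u]-\theta u+\phi(Y_u),\qquad \phi(y)=-E\,\ell(y,B),\tag{12}$$
is a martingale. Its increments are stationary, so their variance over a time $u$ has the form $\sigma_k^2u$. As $\phi$ is bounded, $v_k(u)/u\to\sigma_k^2$.

Let $E^0$ be the Palm expectation given an admission at time $0$. Under it $Y_0=y'\oplus1$ with $y'\sim\pi^{k-1}$. The second moment formula for a stationary point process reads
$$v_k'(u)=\theta\big[1+2\big(E^0A_k(0,u]-\theta u\big)\big].\tag{13}$$
The Palm process couples with the stationary one at the first long gap. Hence (12) and (13) give
$$\sigma_k^2=\theta\,(1+2E\ell-2E^0\ell),\qquad \ell=\ell(Y_0,B).$$

Put $w_i=\lambda^i/i!$. If $y$ and $B$ consist of $i$ and $j$ uniform points, then $y(s,1]+B(0,s]$ is a uniformly chosen path of $i+j$ steps $\pm1$ from $i$ to $j$. By the reflection principle, it reaches a level $p\ge\max(i,j)$ with probability $w_pw_{i+j-p}/(w_iw_j)$. Summing over $i$, $j$ and $p$ gives
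$$e_k^2\,E\ell=\sum_{p>k,\ q\ge0}(2k+1-p-q)^+w_pw_q,$$
$$e_ke_{k-1}\,E^0\ell=\sum_{p\ge k,\ q\ge0}(2k-p-q)^+w_pw_q .$$
Without the restrictions on $p$, these sums are $\alpha_{2k}$ and $\alpha_{2k-1}$. By symmetry in $p$ and $q$, with $\mu=k-\theta$,
$$\alpha_{2k}=e_k^2(2E\ell+2\mu+1),\qquad \alpha_{2k-1}=2e_ke_{k-1}(E^0\ell+\mu).$$
This proves (5).

For the asymptotics let $r=k/\lambda$ and $m=r/(1-r)$. For $\nu=1,2$, let $\mu_\nu$ be the mean of the law on $0\le l\le\nu k$ with weights
$$\binom{l+\nu-1}{l}r^l\prod_{i<l}\Big(1-\frac i{\nu k}\Big).$$
These weights are proportional to the terms of $e_k$ and of $\alpha_{2k}$, in reverse order. Since $\partial_\lambda\alpha_{2k}=2\alpha_{2k-1}$, formula (5) becomes
$$\sigma_k^2=\frac{\alpha_{2k}}{e_k^2}\Big(\frac{\mu_2}2-\mu_1\Big).$$
The product in the weights is $1-l(l-1)/(2\nu k)+O(l^4/k^2)$. Without it the law is negative binomial, with mean $\nu m$ and $\operatorname{Cov}(l,l(l-1))=2\nu(\nu+1)m^2(1+m)$. Therefore
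$$\mu_\nu=\nu m-(\nu+1)\frac{m^2(1+m)}k+O(k^{-2}),\qquad \frac{\alpha_{2k}}{e_k^2}=\frac{4^k}{\binom{2k}k}\big(1+O(1/k)\big).$$
Stirling's formula now gives (6). ∎

We record three consequences. First, Erlang's formula gives $\theta_k-\theta_{k-1}=(\lambda-\theta_k)(k-\theta_k)/\theta_k$. Inserting $\theta_k=k-\mu_1$, we obtain
$$\omega_k:=\theta_{k+1}-\theta_k=1-\frac\lambda{(\lambda-k)^2}+O(K^{-2}).\tag{14}$$

Second, $\ell$ is bounded by the sum of the suprema of two centered uniform empirical counts, so $\|\phi\|\le C\sqrt K$. Also $\int_0^xN_udu-A_k(0,x]$ is the difference of the total remaining work at times $0$ and $x$, and each total has variance $O(K)$. Hence
$$\big|\sqrt{v_k(x)}-\sigma_k\sqrt x\big|+\big|\sqrt{S_k(x)}-\sigma_k\sqrt x\big|\le C\sqrt K.\tag{15}$$

Third,
$$E\sup_{t\le a}\big(A_k(0,t]-\theta_kt\big)^2\le CKa,\qquad 0<a\le K^{3/2}.\tag{16}$$
For $a\le1$ this is the maximal inequality for uniform empirical counts, together with $\operatorname{Var}N=O(1)$. For $a>1$, sum over unit intervals and use the bound $v_k\le CK$ from (15).

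### 4.3 The case $x\le K^{3/2}$: upper bound

For the greedy cover from $u$ in the system with $k$ servers, put
$$Q_n=u-t_n,\qquad \varepsilon_n=Q_n-n/\omega_k,\qquad q_n(k)=K\|\varepsilon_n\| .$$
Also put $W_n(k)=v_k(n/\omega_{k-1})$, $\tilde n=n+L^{20}$ and $n_*=\lceil K^{3/2}\rceil+1$.

**Proposition 2.** *For $|k-K|\le\delta_0K/2$, $n\le n_*$ and $1\le t\le K^{3/2}$,*
$$q_n(k)+W_n(k)\le C\tilde n^{2/3},\qquad S_k(t)\le C(t^{4/3}+L^{27}t)/K .$$

*Proof.* We bound $S$ in terms of $q$, then $W$ in terms of $S$ and $q$, and finally $q$ in terms of $W$.

By the bound on gaps between lost arrivals, $K|\varepsilon_n|\le3Ln$ outside a negligible event. Any unit interval with more than $k$ arrivals contains a lost one, so $EQ_n^4\le Cn^4$. The exceptional event thus contributes negligibly to $q_n$.

Let $\mathcal K_i=\{k:|k-K|\le\delta_0K-2iK/L\}$ and
$$\Gamma_i=1+\max_{k\in\mathcal K_i}\max_{n\le n_*}q_n(k)/\tilde n^{2/3}.$$
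Then $\Gamma_0\le K$. In the first two steps we fix $k\in\mathcal K_i$ and write $\omega=\omega_k$ and $\Gamma=\Gamma_i$.

*Step 1.* Regard the system with $k+1$ servers as the system with $k$ servers plus an extra server, which is offered only the lost arrivals. Suppose the extra server is free at time $0$ and the others are stationary. By Lemma 1, the times at which it finishes its successive customers have the law of $(Q_n)$.

In this realization its idle time $U(t)$ is nondecreasing and $1$-Lipschitz, and $U(Q_n)=Q_n-n$. With $n=\lfloor\omega t\rfloor$ it follows that
$$|U(t)-(1-\omega)t|\le2|\varepsilon_n|+2|\varepsilon_{n+1}|+C/K .$$
If the extra server is instead busy until time $z$, its idle time has the law of $U((t-z)^+)$. For $k+1$ servers, $\nabla_zf^t(y)$ is the conditional mean of the difference of these two idle times. Thus, for $t\le n_*-1$,
$$E_{\pi^k}(\nabla_zf^t)^2\le C\Gamma^2(t+L^{20})^{4/3}/K^2 .$$
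By (7), $\operatorname{Var}f^t\le C\Gamma^2(t+L^{20})^{4/3}/K$. By (10), the same bound holds for $S_{k+1}(t)$ when $t\le2$.

The Markov property and Lemma 1 give a doubling inequality of the kind used in [19]:
$$S_{k+1}(2t)=2S_{k+1}(t)+2\operatorname{Cov}\Big(\int_{-t}^0N,\int_0^tN\Big)\le2S_{k+1}(t)+2\operatorname{Var}f^t .$$
Iteration yields
$$S_{k+1}(t)\le C\Gamma^2(t^{4/3}+L^{27}t)/K,\qquad 1\le t\le2(n_*-1).\tag{17}$$

*Step 2.* Under the Palm law for $k+1$ servers, give the new customer to the extra server. The other $k$ servers are then stationary, and the later admission times of the extra server have the law of $(Q_m)_{m\ge1}$. By (13), with $\theta=\theta_{k+1}$,
$$v_{k+1}(u)=\theta\Big[u-\omega u^2+2\sum_{m\ge1}E(u-Q_m)^+\Big].$$
Replacing each $Q_m$ by $u_m=m/\omega$ turns this into the periodic function $(\theta/\omega)\{\omega u\}(1-\{\omega u\})$, where braces denote fractional parts. The difference is
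$$\hat v(u)=2\theta\sum_{m\ge1}E\big[(u-Q_m)^+-(u-u_m)^+\big].$$
It vanishes on $[0,1]$, and $\hat v(u_n)=W_n(k+1)$.

Since $\int_0^xN_udu=\int_0^1A_{k+1}(-s,x-s]\,ds$, we have
$$\begin{aligned}S_{k+1}(u_n)&=\int_{-1}^1(1-|s|)\big[v_{k+1}(u_n+s)-v_{k+1}(|s|)\big]ds\\&=\int_{-1}^1(1-|s|)\,\hat v(u_n+s)\,ds .\end{aligned}$$
For $|u-u_n|\le1$,
$$\frac{\hat v(u)}{2\theta}=-\sum_{m<n}E\varepsilon_m+E\Big[\sum_{m<n}(Q_m-u)^++\sum_{m>n}(u-Q_m)^+\Big]+E\big[(u-Q_n)^+-(u-u_n)^+\big].$$
The first term does not depend on $u$, and the third is at most $E|\varepsilon_n|$ in absolute value. The second is nonnegative. At $u=u_n$ it is at most $E\varepsilon_n^2$, because $Q_{m+1}-Q_m\ge1$. With (17) we conclude that, for $n\le n_*$,
$$W_n(k+1)\le S_{k+1}(u_n)+2\theta E\big(2|\varepsilon_n|+\varepsilon_n^2\big)\le C\Gamma^2\tilde n^{2/3}=:W.\tag{18}$$

*Step 3.* Let $h_k(t)=A_k(u-t,u]-\theta_kt$. If $|k'-k|\le j$, $j\ge1$ and $nj/K^2\le a\le K$, then (14) and (16) give
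$$E\sup_{|t-n/\omega_k|\le2a}h_{k'}(t)^2\le C\big(W_n(k')+Ka\big).\tag{19}$$
Now let $k\in\mathcal K_{i+1}$ and $1\le j\le K/L$. Use the first $n$ intervals of the greedy cover for $k$ servers as a cover for $k\pm j$ servers. This gives $A_{k\pm j}(t_n,u]\le A_k(t_n,u]\pm jn$. By (14), $\theta_{k\pm j}-\theta_k=\pm j\omega_k+O(j^2/K^2)$, so
$$\pm j\omega_k\varepsilon_n\le Cj^2Q_n/K^2+h_k(Q_n)-h_{k\pm j}(Q_n).$$

For $n^{2/3}\le r\le3Ln$ take $a=r/K$ and $j=\lfloor c_1K\min(r/n,1/L)\rfloor$, with $c_1$ a small constant. On the event $a<\pm\varepsilon_n\le2a$, the last inequality forces $h_k(Q_n)-h_{k\pm j}(Q_n)\ge ja/4$. Chebyshev's inequality, (18) and (19) give
$$r^2\,P\big(r<K|\varepsilon_n|\le2r\big)\le C(W+r)\big(n^2/r^2+L^2\big).$$
Sum this over dyadic $r$ from $r_0=\Gamma_i^{1/2}\tilde n^{2/3}$ up to $3Ln$. The result is
$$\begin{aligned}q_n(k)^2&\le r_0^2+Cn^2\Big(\frac W{r_0^2}+\frac1{r_0}\Big)+CL^3(W+n)\\&\le C\big(\Gamma_i+L^{-3}\Gamma_i^2\big)\tilde n^{4/3}.\end{aligned}$$
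Hence $\Gamma_{i+1}\le\max(C,\Gamma_i/3)$. After $\lceil\log K\rceil$ steps $\Gamma_i$ is bounded, while the range of $k$ has shrunk by only $o(K)$. The proposition follows from (17) and (18). ∎

### 4.4 The case $x\le K^{3/2}$: lower bound

**Proposition 3.** *Fix $\delta>0$. For large $K$ and $x\ge K^\delta$, $S_K(x)$ is at least a positive constant times $\min(x^{4/3}/K,\ x/\sqrt K)$.*

*Proof.* By passing to subsequences, we may assume that $x/K^{3/2}$ is either bounded below or tends to $0$. In the first case use $\sqrt{S_K(mx)}\le m\sqrt{S_K(x)}$ for a large fixed integer $m$, together with (6) and (15).

In the second case put $d=x^{2/3}/K$, so that $d\to0$. Choose $\lfloor1/(3d)\rfloor$ disjoint intervals $\mathcal B=(b,b+d)$ in $(-\frac23,-\frac13)$. Fix a large $M$, and let $\gamma=Mx^{-1/3}$.

For one such interval, perturb the initial state by moving each admission time $b+sd\in\mathcal B$ to $b+(s-\gamma s(1-s))d$. Let $\Lambda_{\mathcal B}$ be the density of the perturbed law with respect to $\pi^K$. Each moved point has density $1+O(\gamma)$ relative to the uniform law, so
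$$E\Lambda_{\mathcal B}^2\le\exp(C\gamma^2Kd)=e^{CM^2}.$$
Given the numbers of points in the intervals, the $\Lambda_{\mathcal B}$ are independent with mean one. The variables $\Lambda_{\mathcal B}-1$ are therefore orthogonal, and Bessel's inequality gives
$$S_K(x)\ge\operatorname{Var}f^x\ge e^{-CM^2}\sum_{\mathcal B}\big(E[(\Lambda_{\mathcal B}-1)f^x]\big)^2.\tag{20}$$

Let $A$ and $A'$ count admissions from time $-1$ in the original and the perturbed system, with the same arrivals after time $0$. By (8),
$$E[(\Lambda_{\mathcal B}-1)f^x]=E\int_{x-1}^x(A'-A)-E\int_{-1}^0(A'-A).\tag{21}$$
The last expectation equals $\theta_K\gamma d^2/6\ge Mx^{1/3}d/7$. We show that the first is at most $Mx^{1/3}d/14$, for a suitable $M$.

On $[-1,0]$ the difference $A'-A$ vanishes outside $\mathcal B$. It is bounded by the largest number of initial points in an interval of length $\gamma d/4$. This is at most $K$, and by Chernoff's bound it is at most $Mx^{1/3}$ outside a negligible event.

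For $v\in[x-1,x]$, take the greedy cover from $v$ in the original system. Let $s(v)$ be the left end of its interval containing $0$, or $s(v)=0$ if there is none. Using this cover for the perturbed system gives, outside the negligible event,
$$(A'-A)(v)\le(A'-A)(s(v))\le Mx^{1/3}\,\mathbf 1\{s(v)\in\mathcal B\}.\tag{22}$$
Let $n$ be the integer nearest to $\omega_K(v-b)$, and $\Delta=|v-b-n/\omega_K|$. Fix $R\ge2$.

*Points with $\Delta>Rd$.* If $s(v)\in\mathcal B$, then $t_m\in\mathcal B$ for some $m$. For $m=n$ this gives $|\varepsilon_n|\ge\Delta-d$, and for $m\ne n$ it gives $|\varepsilon_n|\ge\frac14$. In both cases $|\varepsilon_n|\ge\Delta/3$, which has probability at most $Cd^2/\Delta^2$ by Proposition 2. These points contribute at most $CMx^{1/3}d/R$ to the first term of (21).

*Points with $\Delta\le Rd$.* They form a set of measure at most $4Rd$. Fix $\eta>0$, let $j=\lceil R'Kx^{-1/3}\rceil$, and take the first $n$ intervals of the greedy cover from $v$ for $K+j$ servers. Write $v-Q$ for their left end.

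By (14), $n/\omega_{K+j}-n/\omega_K$ lies between $cR'd$ and $CR'd$. By Proposition 2, $\|Q-n/\omega_{K+j}\|\le Cd$. So for $R'=R'(R,\eta)$ large, with probability at least $1-\eta/2$,
$$v-Q\in(-1,0)\setminus\mathcal B,\qquad |Q-n/\omega_K|\le CR'd .$$
On this event we use that cover for the perturbed system, and obtain
$$\begin{aligned}(A'-A)(v)&\le A_{K+j}(v-Q,v]-jn-A_K(v-Q,v]\\&\le h_{K+j}(Q)-h_K(Q)+CR'^2x^{1/3}.\end{aligned}$$
By (19) and Proposition 2, there is a constant $C(R,\eta)$, independent of $M$, such that $(A'-A)(v)\le C(R,\eta)x^{1/3}$ with probability at least $1-\eta$. On the remaining event we use (22).

Altogether, up to a negligible error, the first term of (21) is at most
$$\big[CM/R+4R\eta M+4R\,C(R,\eta)\big]x^{1/3}d .$$
Choose $R$ large, then $\eta$ small, then $M$ large, so that the bracket is less than $M/15$. Each term in the sum (20) is then at least $x^{2/3}d^2$. Hence $S_K(x)\ge cx^{2/3}d=cx^{4/3}/K$. ∎

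### 4.5 Comparison of the two models

We prove Theorem 4. From now on $Y$ and $\pi$ refer to the stationary PS process, and $\tilde Y$ is its stationary companion from Section 4.1. The functions $f_u=f^{x-u}$ and $p_u=p^{x-u}$ still refer to the loss system with $K$ servers.

By (9),
$$\int_0^x(N_u-\theta_K)\,du=f_0(Y_0)+\mathcal M_x+\mathcal Z,\qquad \mathcal Z=\int_0^x(\lambda_{N_u}-\lambda)\,p_u(Y_u)\,du.\tag{23}$$
Here $\mathcal M$ is the compensated sum of $p_u(Y_{u-})$ over admissions.

By (2) and (4),
$$\pi_n/\pi^K_n=1+O(L^2/K),\qquad K-n\le2L,\tag{24}$$
and both laws give negligible mass to the other values of $n$. Also $p\le1$, and the oscillation of $f_0$ is at most $2K$. Comparing with (10), we find that $f_0(Y_0)+\mathcal M_x$ has variance $(1+O(L^2/K))S_K(x)$, up to $x$ times a negligible quantity. In view of (15), it remains to prove
$$\operatorname{Var}\mathcal Z\le CL^6x/K.\tag{25}$$

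The first ingredient is that $p$ is small on average along a path.

**Lemma 4.** *If $I\subset[0,x]$ is an interval of length at most $1$, then $\Xi=\int_Ip_u(Y_u)\,du$ satisfies $\|\Xi\|\le CL/K$.*

*Proof.* First let the path be that of the stationary loss system. An extra arrival at $u\le v$ cannot increase $A(v)$ if $u$ lies in an interval of the greedy cover from $v$, since that cover keeps its cost.

Let $Z_u$ be the measure of the set of $v\in[x-1,x]$, $v\ge u$, whose greedy cover misses $u$. By (8), $p_u(Y_u)\le E[Z_u\mid\mathcal F_u]$, where $\mathcal F_u$ is the history up to time $u$. For each $v$, the uncovered part of $I\cap(-\infty,v]$ is an interval without lost arrivals. So $\int_IZ_udu$ has $L^4$ norm at most $CL/K$. The dual form of Doob's inequality,
$$\Big\|\int_IE[Z_u\mid\mathcal F_u]\,du\Big\|_4\le4\Big\|\int_IZ_u\,du\Big\|_4,$$
gives the same bound for $\Xi$.

Now consider the density of the PS path law on $I$ with respect to that of the loss system. Its square is the product of the squared ratio of the initial laws, a mean-one exponential martingale, and
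$$\exp\int_I\mathbf 1\{N_u<K\}\frac{(\lambda_{N_u}-\lambda)^2}\lambda\,du .$$
On the event that $K-N\le L$ throughout $I$, the first and last factors are bounded. The Cauchy–Schwarz inequality gives the claim on this event. Its complement is negligible, and $\Xi\le1$. ∎

The second ingredient controls the effect of one customer on a conditional expectation of the past. Let $G$ be a bounded centered functional of the path up to time $i$. For $u\ge i$ define $g_u(y)=E[G\mid Y_u=y]$ by means of the reversed process. By Lemma 1, in that process points move up, vanish at $1$, and are inserted at $0$ with rate $\lambda_n$. Put
$$D=\|g_{i+1}\|^2-\|g_{i+3}\|^2,\qquad \Psi=\int_{i+1}^{i+3}|\nabla_0g_s(\tilde Y_s)|\,ds .$$

**Lemma 5.** *For $u\ge i+1$ the function $g$ is Lipschitz in $(u,y)$, and*
$$\partial_ug=\mathcal Rg+\lambda_{|y|}\nabla_0g\quad\text{a.e.},\qquad \nabla_1g=0.\tag{26}$$
*Moreover $\|\Psi\|^2\le CD/K$, and for $i+2\le u\le i+3$ and $|y|<K$,*
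$$\sup_z|\nabla_zg_u(y)|\le CK\,E[\Psi\mid\tilde Y_u=y].\tag{27}$$

*Proof.* All initial points of the reversed process vanish within time $1$. Moving one of them by $\epsilon$ affects the insertion rate only during a time $\epsilon$. This gives Lipschitz continuity in $y$, with a constant depending on $K$. Conditioning on the first insertion gives Lipschitz continuity in $u$, and (26).

The martingale $g_u(Y_u)$, in reversed time, has jumps $\nabla_0g$. Hence
$$D=\bar N\int_{i+1}^{i+3}E_{\tilde\pi}(\nabla_0g_s)^2ds,$$
which bounds $\|\Psi\|$.

Start the reversed process from $y\oplus z$ at time $u$. The point $z$ vanishes at time $s=u-1+z$, and until then the other points follow $\tilde Y$ backward. Increasing $z$ by $\epsilon$ replaces the insertion rate $\lambda_{n+1}$ by $\lambda_n$ during a time $\epsilon$ next to $s$, where $n=|\tilde Y_s|$. So, for almost every $z$,
$$\partial_zg_u(y\oplus z)=E\big[(\lambda_n-\lambda_{n+1})\nabla_0g_s(\tilde Y_s)\,\big|\,\tilde Y_u=y\big].$$
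Integrating from $z$ to $1$ gives (27). ∎

By (7) and (27), $\|g_{i+3}\|^2\le CK^2D$. Thus $\|g_{i+3}\|^2\le(1-cK^{-2})\|G\|^2$. Summing covariances, we obtain the crude bound
$$\operatorname{Var}\sum_i\xi_i\le CK^2\sum_i\|\xi_i\|^2\tag{28}$$
whenever each $\xi_i$ is a bounded functional of the path on $[i-1,i]$. This is too weak for (25), which rests on the following cancellation.

**An exact identity.** For $|y|<K$ put
$$\varphi_u(y)=\int_0^1\nabla_zf_u(y)\,dz,\qquad \bar p_u(y)=\int_0^1p_u(y\oplus z)\,dz .$$
Then $|\varphi|\le1$ and $\nabla_0\varphi=0$. From (9),
$$\nabla_1\varphi=\bar p-p,\qquad \partial_u\varphi=\mathcal R\varphi+p-\lambda(\bar p-p)-1 .$$
Define
$$J_n=\langle gp\rangle_n,\qquad H_n=nJ_{n-1}-\lambda J_n,$$
$$\zeta_n=\Big\langle\int_0^1\nabla_zg(y)\,p(y\oplus z)\,dz\Big\rangle_n,\qquad \zeta_n^*=\langle\varphi\nabla_0g\rangle_n .$$
Note that $J_K=0$ and $\langle g\bar p\rangle_n=J_{n+1}-\zeta_n$. Integration in each coordinate gives
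$$\langle\mathcal R(g\varphi)\rangle_n=n\langle g\nabla_1\varphi-\varphi\nabla_0g\rangle_{n-1}.$$
Combining these relations with (26), we obtain for $n<K$
$$\frac d{du}\langle g\varphi\rangle_n=H_{n+1}-H_n-\langle g\rangle_n+\lambda\zeta_n-n\zeta_{n-1}+\lambda_n\zeta_n^*-n\zeta_{n-1}^*.\tag{29}$$

Let $\kappa_n=\sum_{m\le n}(\pi_m^K-\pi_m)$. By (24) and the geometric decay of both laws,
$$|\kappa_n|\le CL^2\pi_n/K,\qquad K-L\le n<K.\tag{30}$$
Multiply (29) by $\kappa_n$ and sum over this range. For $K-L<m<K$, the coefficient of $J_m$ in the sum is
$$(m+1)(\kappa_m-\kappa_{m+1})-\lambda(\kappa_{m-1}-\kappa_m)=(\lambda_m-\lambda)\pi_m .$$
Consequently
$$\sum_n\kappa_n(H_{n+1}-H_n)=E\big[G\,\chi(N_u)\,p_u(Y_u)\big],$$
where $\chi(m)=\lambda_m-\lambda$ for $K-L<m<K$, and $|\chi|\le CK$ everywhere.

The left side of (29) sums to the derivative of $E[G\beta_u(Y_u)]$. Here $\beta_u=(\kappa_n/\pi_n)\varphi_u$ on states of size $n\in[K-L,K)$, and $\beta_u=0$ elsewhere. In particular $|\beta|\le CL^2/K$.

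**The error terms.** We integrate the remaining terms over $I=[i+2,i+3]\subset[0,x]$. Since $|\varphi|\le1$,
$$\int_I\sum_n\tilde\pi_n|\zeta_n^*|\,du\le\|\Psi\| .$$

Next, $g$ is centered and $\pi_n$ decays geometrically, so
$$\sum_n\pi_n|\langle g\rangle_n|\le C\sum_n\pi_{n+1}\big|\langle g\rangle_{n+1}-\langle g\rangle_n\big|\le CK\|\Psi\| .$$
The last step uses (27), the Cauchy–Schwarz inequality, and $\sum\pi_{n+1}^2/\tilde\pi_n\le C$.

Finally, (27) gives
$$\int_I\sum_n\tilde\pi_n|\zeta_n|\,du\le CK\,\|\Psi\|\,\Big\|\int_I\int_0^1p_u(\tilde Y_u\oplus z)\,dz\,du\Big\| .$$
Substitute $z=s+1-u$, where $i+1\le s\le i+3$. For fixed $s$ and $s<u<s+1$, the process $\tilde Y_u\oplus(s+1-u)$ has the law of $Y_u$ under the Palm expectation $E^s$ for an admission at $s$. At most $2K$ admissions occur in $(i+1,i+3]$. By Campbell's formula and Lemma 4, the square of the last norm is therefore at most
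$$2\int_{i+1}^{i+3}E^s\Xi^2\,ds\le\frac{4K}{\bar N}\,E\Xi^2\le\frac{CL^2}{K^2}.$$

For integers $1\le i\le x$, let $\xi_i$ be the centered version of
$$\int_{i-1}^i\chi(N_u)p_u(Y_u)\,du-\beta_i(Y_i)+\beta_{i-1}(Y_{i-1}).$$
In the range of (30), $\pi_n$ is comparable to both $\tilde\pi_n$ and $\tilde\pi_{n-1}$. So the three estimates and Lemma 5 give
$$|E[G\xi_{i+3}]|\le CL^3\|\Psi\|\le\eta\sqrt D,\qquad \eta:=CL^3/\sqrt K.\tag{31}$$
Lemma 4 also gives $\|\xi_i\|\le CL^2/K\le\eta$.

**Summation.** Let $n=\lfloor x\rfloor$ and $\Sigma_i=\xi_1+\dots+\xi_i$. Apply (31) with $G=\Sigma_i$, and call the corresponding quantity $D_i$. Let $\mathcal G_i$ be generated by the path from time $i$ on. By the Markov property, for $i+3\le n$,
$$\begin{aligned}\sqrt{D_i}&\le\big\|E[\Sigma_i\mid\mathcal G_i]-E[\Sigma_i\mid\mathcal G_{i+3}]\big\|\\&\le\big\|E[\Sigma_n\mid\mathcal G_i]-E[\Sigma_n\mid\mathcal G_{i+3}]\big\|+3\eta .\end{aligned}$$
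Reversed martingale differences are orthogonal, so $\sum_iD_i\le6\|\Sigma_n\|^2+18n\eta^2$. Hence
$$\begin{aligned}\|\Sigma_n\|^2&\le5n\eta^2+2\sum_i|E[\Sigma_i\xi_{i+3}]|\\&\le5n\eta^2+2\eta\sqrt n\,\big(6\|\Sigma_n\|^2+18n\eta^2\big)^{1/2},\end{aligned}$$
and therefore $\|\Sigma_n\|^2\le Cn\eta^2$.

The centered variable $\mathcal Z-E\mathcal Z$ differs from $\Sigma_n$ in three ways. The two boundary values of $\beta$ are $O(L^2/K)$. The integral over $[n,x]$ has norm $O(L^2/K)$, by Lemma 4. The replacement of $\lambda_N-\lambda$ by $\chi(N)$ affects only states with $K-N\ge L$, and by (28) its variance is $x$ times a negligible quantity. This proves (25), and Theorem 4. ∎

### 4.6 The sojourn time

By Propositions 2 and 3, $S_K(x)$ has order $x^{4/3}/K$ for $K^\delta\le x\le K^{3/2}$. By (6), (15) and Proposition 3, it has order $x/\sqrt K$ for $x\ge K^{3/2}$, and it is asymptotic to $\sigma_K^2x$ when $x/K^{3/2}\to\infty$. In all these ranges the error in Theorem 4 is $o(\sqrt{S_K(x)})$. This proves Theorem 1 and the variance statements of Theorem 2.

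Now let $x\ge K^4$. By (1), (23) and (25),
$$\mathcal V(x)-E\mathcal V(x)=\mathcal M_x+o(\sigma_K\sqrt x)\quad\text{in }L^2.$$
The jumps of $\mathcal M$ are at most $1$. Its predictable quadratic variation $\int_0^x\lambda_{N_u}p_u(Y_u)^2du$ has mean asymptotic to $\sigma_K^2x$. By Lemma 4, the part coming from any unit interval has norm at most $CL$. So by (28) its variance is at most $CK^2L^2x=o(\sigma_K^4x^2)$. The martingale central limit theorem completes the proof of Theorem 2. ∎

## 5 Numerical studies

For one server, admissions form a renewal process whose intervals have mean $1+1/\lambda$ and variance $1/\lambda^2$. The asymptotic variance is then $\lambda/(1+\lambda)^3$, in agreement with (5).

Table 1 compares (5) with the leading term of (6) for $\rho=4$. The relative error roughly halves when $K$ doubles, as (6) suggests. The table concerns the loss system only, and does not measure the error in Theorem 4.

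**Table 1.** The asymptotic variance $\sigma_K^2$ for $\rho=4$.

| $K$ | Exact | Leading term | Relative error |
|---|---|---|---|
| 5 | 0.0373 | 0.0587 | 57% |
| 10 | 0.0323 | 0.0415 | 29% |
| 20 | 0.0257 | 0.0294 | 14% |
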